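# Synchronization Schedules for Parallel EM-ML Reconstruction: A Sublinear Construction and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the EM-ML algorithm with reduced communications for Positron Emission Tomography (PET), each processor updates its pixels several times between synchronizations. The existing convergence proof needs a step size that shrinks as the gap between synchronizations grows. We study how rarely the processors can synchronize when they take full steps and no bounds are imposed on the multipliers.

We assume a regular maximum likelihood solution (independent active rows and strict complementarity), and call a periodic schedule stable if its linearization there has spectral radius below 1. We construct schedules with $K=6^m$ iterations and $3^m=K^{0.613\ldots}$ synchronizations that are stable for every regular problem and every partition of the pixels. With a likelihood test and one extra iteration per period, they converge from every positive image. No schedule with fewer than $\sqrt{K/2}$ synchronizations is stable in this generality, even for elliptical phantoms. A constant gap does much worse. In an ideal planar scanner with exact data and sufficiently fine pixels, tubes and partition, every gap above 4 is unstable for every positive image with given bounds on its extent and density. The number 4 is sharp.

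## 1 Introduction and Overview

### 1.1 EM-ML Algorithm

Let $p_{bd}\ge0$ be the probability that an emission in pixel $b$ is recorded in tube $d$, with $\sum_d p_{bd}=1$. The data satisfy $n_d^*>0$ and $\sum_d n_d^*=1$, and every tube sees some pixel. An image $\lambda\ge0$ has projection $\lambda_d^*=\sum_b\lambda_bp_{bd}$, and is *normalized* if $\sum_b\lambda_b=1$. The negative log-likelihood, up to a constant, and the multipliers are

$$\ell(\lambda)=\sum_d(\lambda_d^*-n_d^*\log\lambda_d^*),\qquad M_b(\lambda)=\sum_d\frac{n_d^*p_{bd}}{\lambda_d^*}=1-\nabla_b\ell(\lambda).$$

The EM-ML algorithm of Shepp and Vardi [13] and Lange and Carson [8] repeatedly replaces $\lambda_b$ by $\lambda_bM_b(\lambda)$.

### 1.2 Reduced Communications

In the scheme of Olesen [11], also reported in [12], processor $i$ owns a block $B_i$ of pixels. Between synchronizations it holds the contributions of the other processors fixed. For a step size $0<\gamma\le1$, a *round of length $C$* starts from a normalized image $\xi^0=\lambda$ and computes

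$$\xi_b^{j+1}=\xi_b^j\bigl(1-\gamma+\gamma M_b(\xi^{ij})\bigr),\qquad b\in B_i,\quad 0\le j<C.$$

Here $\xi^{ij}$ agrees with $\xi^j$ on $B_i$ and with $\lambda$ elsewhere. The processors then exchange projections and renormalize, which gives

$$F_C(\lambda)=\xi^C\Big/\sum_b\xi_b^C.$$

For $\gamma=1$, the map $F_1$ is the EM-ML iteration. A *schedule* $\sigma=(C_1,\dots,C_r)$ is a list of round lengths that is repeated periodically. One period has $r$ synchronizations and $K=\sum_jC_j$ iterations.

Using the theory of Bertsekas and Tsitsiklis [2], Proposition 3.2.4 of [11] gives convergence of the relaxed iteration when $\gamma$ is small and the projections stay away from zero. The sufficient step size given there is inversely proportional to the delay, to the number of pixels, and to an unknown Lipschitz constant. The experiments in [11] instead use $\gamma=1$, a gap that settles at $C=4$ or $C=8$, and a rule that skips updates whose multipliers lie outside an interval. We study this synchronous implementation without the interval rule.

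A step size inversely proportional to the delay also appears in later work on gradient methods [16]. An asynchronous EM algorithm that distributes the data is analyzed in [15]. Communication is reduced in [10] by adding control variates to a local gradient method. The linearization of $F_C$ is a two-stage block iteration, for which convergence is known under conditions on the splittings [3].

The idea of mixing short and long steps goes back to the Chebyshev steps of Young [17]. Recursive arrangements appear in [9], in the telescopic integrators of [4], and in the silver schedule of Altschuler and Parrilo [1], whose palindromic form we borrow. In those methods all steps follow one vector field. Here, rounds of different lengths act through operators that need not commute, so a different argument is required.

### 1.3 Objectives and Overview

Regular problems and stability are defined in Section 2. We obtain three results.

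**A sublinear schedule.** For $\gamma=1$ and each $m$, there is a schedule with $6^m$ iterations and $3^m$ synchronizations that is stable for every regular problem and partition (Proposition 3.1.2). A safeguarded version converges from every positive normalized image (Proposition 3.2.1). We know of no earlier guarantee for this scheme that combines full steps, any number of processors, and an arbitrarily large average gap.

**A limit for constant gaps.** In an ideal planar scanner with sufficiently fine pixels, tubes and partition, a constant gap with $\gamma C>4$ is unstable for every positive image of given bounded extent and density (Corollary 4.1.1). For the uniform disk, $\gamma C\le4$ is always stable (Proposition 4.1.2).

**A limit for all schedules.** A schedule with $\gamma K>2r^2$ is unstable for some finely partitioned elliptical phantom (Proposition 4.2.1). For fine partitions and freely chosen $\gamma$, the constant 2 is exact (Proposition 4.2.2). With full steps, three processors already force $r$ to grow as a power of $K$ in the worst case (Proposition 4.3.1).

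## 2 Local Convergence of a Schedule

### 2.1 Basic Properties and Definitions

Let $\widehat\lambda$ minimize $\ell$ over $\lambda\ge0$, and let $S$ be its support. We exclude the trivial case $|S|=1$. The image $\widehat\lambda$ is normalized, and $\widehat M_b=M_b(\widehat\lambda)$ equals 1 on $S$. The problem is *regular* if

1. the rows $(p_{bd})_d$ with $b\in S$ are linearly independent, and
2. $\widehat M_b<1$ for $b\notin S$.

The data need not be fitted exactly. Since $\ell$ is strictly convex in $\lambda^*$, all minimizers have the same projection and multipliers. A regular problem therefore has only one minimizer.

Give $H=\mathbb R^S$ the inner product $\langle g,h\rangle=\sum_b\widehat\lambda_bg_bh_b$. The joint distribution

$$\widehat\pi_{bd}=\widehat\lambda_bp_{bd}\,n_d^*/\widehat\lambda_d^*$$

has marginals $\widehat\lambda$ and $n^*$. We write $E$ for its expectation. Define the self-adjoint operator $A$ on $H$ by

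$$A_{bb'}=\widehat\lambda_{b'}\sum_d\frac{n_d^*p_{bd}p_{b'd}}{(\widehat\lambda_d^*)^2},\qquad\text{so that}\qquad\langle h,Ah\rangle=E\bigl(E[h\mid d]^2\bigr).$$

Then $A\mathbf 1=\mathbf 1$ and $0\prec A\preceq I$, where $\preceq$ is the order of quadratic forms.

Let $\Pi_i$ be the coordinate projection onto $B_i\cap S$, and put

$$L=\sum_i\Pi_iA\Pi_i,\qquad\kappa=\|L\|.$$

Thus $0\prec L\preceq I$. The number $\kappa$ measures how strongly a processor's pixels affect its own multipliers.

Let $Q$ be the orthogonal projection onto $H_0=\mathbf 1^\perp$. It commutes with $A$. On $H_0$ define

$$G_C=A^{1/2}Q\,w_C(L)\,QA^{1/2},\qquad w_C(x)=\gamma\sum_{j=0}^{C-1}(1-\gamma x)^j.$$

On $[0,1]$ the function $w_C$ is nonincreasing and at least $\gamma$. Also $1-xw_C(x)=(1-\gamma x)^C\le w_C(x)/(\gamma C)$, so

$$\frac1{w_C(x)}\le\frac1{\gamma C}+x.\tag{1}$$

Finally, $w_C(x)/C$ is the average of the first $C$ terms of a nonincreasing sequence. Hence

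$$I\succeq G_1\succeq\frac{G_2}2\succeq\frac{G_3}3\succeq\cdots,\qquad G_C\succ0.\tag{2}$$

### 2.2 Linearization of a Round

For a normalized image, put $h_b=\lambda_b/\widehat\lambda_b-1$ on $S$, and let

$$y=A^{1/2}Qh,\qquad z=(\lambda_b)_{b\notin S}.$$

Since $\langle h,\mathbf 1\rangle=-\sum_bz_b$, these are affine coordinates centered at $\widehat\lambda$.

**Proposition 2.2.1** *For a regular problem, $F_C$ is smooth near $\widehat\lambda$ and maps $(y,z)$ to $(y',z')$, where*

$$y'=(I-G_C)y+O(|z|+\|y\|^2),\qquad z_b'=\bigl((1-\gamma+\gamma\widehat M_b)^C+o(1)\bigr)z_b.$$

**Proof.** The map is rational and fixes $\widehat\lambda$, where its denominators are positive. The formula for $z_b'$ follows from the multiplicative form of the update.

It remains to differentiate along $z=0$. To first order, a relative perturbation $h$ changes the multipliers on $S$ by $-Ah$. If $h^j$ is the relative perturbation of $\xi^j$, then that of $\xi^{ij}$ is $h+\Pi_i(h^j-h)$. To first order, therefore,

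$$h^{j+1}-h=(I-\gamma L)(h^j-h)-\gamma Ah,$$

which gives $h^C=h-w_C(L)Ah$. The derivative of renormalization is $Q$. Applying $A^{1/2}Q$ proves the formula for $y'$. □

For a schedule $\sigma$, let

$$\Phi_\sigma=(I-G_{C_r})\cdots(I-G_{C_1}).$$

The Jacobian of one period is block triangular. One diagonal block is $\Phi_\sigma$, and the other has eigenvalues in $(0,1)$. We call $\sigma$ *stable* if the spectral radius of $\Phi_\sigma$ is less than 1, and *unstable* if it exceeds 1. A stable schedule converges linearly from all normalized images near $\widehat\lambda$.

If $\sigma$ is unstable and $\Phi_\sigma$ is invertible, the positive normalized images from which it converges to $\widehat\lambda$ form a null set. Indeed, such an orbit eventually lies in the local center-stable manifold, which has positive codimension [14, Theorem III.7]. The Jacobian determinant of the period map is a nonzero rational function, so preimages of null sets are null.

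## 3 A Schedule with Few Synchronizations

### 3.1 Construction and Stability

Throughout Section 3 we take $\gamma=1$. For integers $t\ge1$, define schedules by concatenation:

$$\sigma_0(t)=(t),\qquad\sigma_{m+1}(t)=\sigma_m(1),\ \sigma_m(6t-2),\ \sigma_m(1).$$

By induction, $\sigma_m(t)$ has $3^m$ rounds and $6^mt$ iterations. Write $\sigma_m=\sigma_m(1)$. For example,

$$\sigma_1=(1,4,1),\qquad\sigma_2=(1,4,1,\ 1,22,1,\ 1,4,1).$$

The average gap of $\sigma_m$ is $2^m$. Thus $\sigma_3$ communicates as often as the constant gap 8 used in [11].

We will show that a group of three rounds inherits the properties of a single round. Call a sequence $(X_t)_{t\ge1}$ of positive definite operators *admissible* if

$$X_1\preceq\tfrac54I\qquad\text{and}\qquad X_u/u\preceq X_t/t\quad\text{for }u\ge t.$$

The operators are not assumed to commute.

**Proposition 3.1.1** *If $(X_t)$ is admissible, then so is*

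$$X_t'=I-(I-X_1)(I-X_{6t-2})(I-X_1).$$

**Proof.** Put $X=X_1$, $J=I-X$ and $Y_t=X_{6t-2}/(6t-2)$. For $u\ge t$ we have $0\prec Y_u\preceq Y_t\preceq X$. First,

$$X_t'=I-J^2+(6t-2)JY_tJ\succeq X(2I-X)\succ0.$$

Next, let $U_t=I-J^2-2JY_tJ$, so that $X_t'=U_t+6tJY_tJ$. We have

$$U_t\succeq I-J^2-2JXJ=X^2(3I-2X)\succeq0.$$

It follows for $u\ge t$ that

$$\begin{aligned}X_u'&\preceq I-J^2+(6u-2)JY_tJ\\&=U_t+6uJY_tJ\\&\preceq\frac ut\,(U_t+6tJY_tJ)=\frac ut\,X_t'.\end{aligned}$$

Finally,

$$\tfrac54I-X_1'\succeq\tfrac14I+J^2-4JXJ=(X-\tfrac12I)^2(5I-4X)\succeq0.\qquad\square$$

**Proposition 3.1.2** *For every $m$, every regular problem and every partition, $\sigma_m$ is stable. More precisely, let $a>0$ be the smallest eigenvalue of $A$ on $H_0$, and let $K=6^m$. Then*

$$\|\Phi_{\sigma_m}\|\le\max\{\tfrac14,\ e^{-aK'}\},\qquad K'=\max\Bigl\{3^m,\ \frac K{1+K\kappa}\Bigr\}.$$

**Proof.** By (2), the sequence $(G_t)$ is admissible. Proposition 3.1.1 and induction show that $(I-\Phi_{\sigma_m(t)})_{t\ge1}$ is admissible for each $m$. In particular, $\Phi_{\sigma_m}$ is self-adjoint and

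$$-\tfrac14I\preceq\Phi_{\sigma_m}\prec I.\tag{3}$$

This proves stability.

For a schedule $\sigma$, put $\tau(\sigma)=\sum_jw_{C_j}(\kappa)$ and $q(\sigma)=\max\{\frac14,e^{-a\tau(\sigma)}\}$. We claim that

$$\Phi_{\sigma_m(t)}\preceq q(\sigma_m(t))\,I.$$

For $m=0$ this follows from $G_t\succeq a\,w_t(\kappa)I$. If it holds for $m$, then (3) gives $\|\Phi_{\sigma_m}\|\le q(\sigma_m)$, and so

$$\Phi_{\sigma_{m+1}(t)}\preceq q(\sigma_m(6t-2))\,q(\sigma_m)^2I\preceq q(\sigma_{m+1}(t))\,I.$$

For the last step, either one factor equals $\frac14$ and the product is at most $\frac14$, or the three exponents add. This proves the claim.

Since $w_C\ge1$, we have $\tau(\sigma_m)\ge3^m$. By (1), we also have $\tau(\sigma_m)\ge\sum_jC_j/(1+K\kappa)$. Thus $\tau(\sigma_m)\ge K'$. □

With the same $3^m$ synchronizations, standard EM-ML reduces its slowest component in $H_0$ by the factor $(1-a)^{3^m}$. When $K\kappa$ and $Ka$ are small, the bound above is close in exponent to that of $6^m$ fully synchronized iterations. In that regime the local iterations do nearly the work of synchronized ones.

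### 3.2 Convergence from an Arbitrary Image

To obtain global convergence we use the classical device of a spacer step [18]. A *cycle* starting from $\lambda^k$ performs the following tasks:

1. Run one period of $\sigma_m$ to obtain a trial image.
2. Let $\nu^k$ be the trial image if its value of $\ell$ is at most $\ell(\lambda^k)$. Otherwise reject it and let $\nu^k=\lambda^k$.
3. Set $\lambda^{k+1}=F_1(\nu^k)$.

The test needs no further communication, because $\ell$ depends only on the projection. A cycle has $6^m+1$ iterations and $3^m+1$ synchronizations.

**Proposition 3.2.1** *For every $m$, every regular problem, every partition and every positive normalized $\lambda^0$, we have $\lambda^k\to\widehat\lambda$. Only finitely many trial images are rejected, and $\ell(\lambda^k)-\ell(\widehat\lambda)$ tends to zero geometrically.*

**Proof.** Let $\mathcal D$ denote the Kullback discrimination. For positive normalized $\nu$, the proof of Proposition 2.3.1 in [11] gives

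$$\ell(\nu)-\ell(F_1(\nu))\ge\mathcal D(F_1(\nu),\nu).$$

Thus $\ell(\lambda^{k+1})\le\ell(\nu^k)\le\ell(\lambda^k)$. These images lie in a compact set on which all projections are bounded away from zero. The discriminations are summable, so Pinsker's inequality gives $\lambda^{k+1}-\nu^k\to0$. Every limit point $\bar\nu$ of $(\nu^k)$ is therefore fixed by $F_1$, which means that $M_b(\bar\nu)=1$ on its support.

Each operation in a cycle is continuous at $\bar\nu$ and fixes it. Along a subsequence with $\nu^k\to\bar\nu$, all images formed in cycle $k+1$ therefore tend to $\bar\nu$. By compactness, $\nu^{k+1}-\nu^k\to0$, so the set of limit points is connected.

A fixed point of $F_1$ minimizes $\ell$ among images that vanish off its support. By strict convexity in $\lambda^*$, the fixed points have only finitely many projections. All limit points thus share one projection and one set of multipliers $\bar M_b$.

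The same subsequence argument now shows that every multiplier applied to pixel $b$ tends to $\bar M_b$, and that every renormalization factor tends to 1. If $\bar M_b>1$, the positive sequence $\lambda_b^k$ would grow geometrically, which is impossible. Every limit point therefore satisfies the Karush-Kuhn-Tucker conditions and equals $\widehat\lambda$.

Near $\widehat\lambda$, Taylor's formula gives

$$\ell(\lambda)-\ell(\widehat\lambda)=\tfrac12\|y\|^2+\sum_{b\notin S}(1-\widehat M_b)z_b+o(\|y\|^2+|z|).$$

By Proposition 2.2.1, the trial image satisfies

$$\|y'\|^2=\|\Phi_{\sigma_m}y\|^2+o(\|y\|^2+|z|),\qquad z_b'=(\widehat M_b^{\,K}+o(1))z_b.$$

Here $z\ge0$, $\|\Phi_{\sigma_m}\|<1$ and $\widehat M_b<1$ off $S$. Close to $\widehat\lambda$, the trial therefore multiplies $\ell-\ell(\widehat\lambda)$ by at most a fixed factor below 1, and it is accepted. □

## 4 Lower Bounds on Communication

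### 4.1 Constant Gaps in a Planar Scanner

We first show that the geometry of PET forces the gaps to vary. Suppose pixel $b$ has a location $x_b\in\mathbb R^2$, and tube $d$ has a unit normal $\theta_d$ and an offset $s_d$. We call the scanner *planar with resolution $\delta$* if

$$|x_b\cdot\theta_d-s_d|\le\delta\ \text{ whenever }p_{bd}>0,\qquad\sum_dp_{bd}\,\theta_d\theta_d^T=\tfrac12I\ \text{ for all }b.$$

The second condition holds when two or more equally spaced view angles are equally likely.

Let $\bar x$ be the centroid of $\widehat\lambda$, and let $\widehat\lambda_{id}^*=\sum_{b\in B_i}\widehat\lambda_bp_{bd}$. Put

$$v=\sum_b\widehat\lambda_b|x_b-\bar x|^2,\qquad R=\max_{b\in S}|x_b-\bar x|,$$

$$\eta=\tfrac12\|n^*-\widehat\lambda^*\|_1,\qquad\chi=\sum_dn_d^*\sum_i\bigl(\widehat\lambda_{id}^*/\widehat\lambda_d^*\bigr)^2.$$

Thus $\chi$ is the probability that two emissions drawn from the same tube belong to the same processor.

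**Proposition 4.1.1** *Consider a regular problem with $v>0$ in a planar scanner with resolution $\delta$. The constant schedule $(C)$ is unstable if*

$$\gamma C\,(1-\varepsilon)>4,\qquad\text{where}\quad\varepsilon=\frac{2\delta^2+2\eta R^2+4\chi R^2}{v}.$$

**Proof.** Suppose it is not unstable, so that $G_C\preceq2I$. With $W=w_C(L)$, this says that $W^{1/2}QA^{1/2}$ has squared norm at most 2. Apply its adjoint to $W^{-1/2}h$ and use (1). For $h\in H_0$ we obtain

$$\langle h,Ah\rangle\le2\langle h,W^{-1}h\rangle\le\frac2{\gamma C}\|h\|^2+2\langle h,Lh\rangle.\tag{4}$$

We sum (4) over the two coordinates of $X=x_b-\bar x$.

Given $d$, the variance of $X\cdot\theta_d$ is at most $\delta^2$. The left sides therefore sum to

$$E\bigl|E[X\mid d]\bigr|^2\ge E\bigl(E[X\cdot\theta_d\mid d]^2\bigr)\ge E\bigl[(X\cdot\theta_d)^2\bigr]-\delta^2.$$

Under the distribution $\widehat\lambda_bp_{bd}$, the mean of $(X\cdot\theta_d)^2$ is $v/2$. That distribution is at total variation distance $\eta$ from $\widehat\pi$. Hence the last expression is at least $v/2-\eta R^2-\delta^2$.

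The terms $\|h\|^2$ sum to $v$, and the terms $\langle h,Lh\rangle$ sum to

$$\sum_iE\bigl|E[X\mathbf 1_{B_i}\mid d]\bigr|^2\le\chi R^2.$$

Thus $v/2-\eta R^2-\delta^2\le2v/(\gamma C)+2\chi R^2$, which is $\gamma C(1-\varepsilon)\le4$. □

An *ideal problem* is formed as follows. A bounded region $\Omega$ is divided into pixels of positive area, with $x_b$ in pixel $b$. An emission is uniformly located in its pixel, and its line has a uniform normal angle $\varphi\in[0,\pi)$. The tubes are the cells of positive probability in a rectangular grid in $(\varphi,s)$, with at least two equal angular bins. The data are the exact projection of a positive image $\widehat\lambda$.

We require the rows of $(p_{bd})$ to be independent, so that ideal problems are regular. For given pixels this holds on every sufficiently fine grid, since the Radon transform is injective. A partitioned ideal problem is *$\beta$-fine* if the pixel diameters, the sides of the grid cells, and the shares $\sum_{b\in B_i}\widehat\lambda_b$ are all at most $\beta$.

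**Corollary 4.1.1** *Given $c>4$, $\rho$ and $f_{\max}$, there is $\beta>0$ with the following property. For every $\beta$-fine ideal problem in the disk $|x|\le\rho$ whose image has density at most $f_{\max}$, every constant gap with $\gamma C\ge c$ is unstable.*

**Proof.** We have $\eta=0$, $R\le2\rho$ and $\delta\le(2+\rho)\beta$. A planar density bounded by $f_{\max}$ has total variance at least $1/(2\pi f_{\max})$. Hence $\sqrt v\ge(2\pi f_{\max})^{-1/2}-\beta$.

It remains to bound $\chi$. Let $f_i$ be the part of the density held by processor $i$, and let $g_i$ be its Radon transform. We integrate over lines with respect to $ds\,d\varphi/\pi$. Conditioning on the exact line can only increase $\chi$, so

$$\chi\le\int\frac{\sum_ig_i^2}{\sum_ig_i}\le\int\Bigl(\sum_ig_i^2\Bigr)^{1/2}\le\Bigl(2\rho\sum_i\int g_i^2\Bigr)^{1/2}.$$

Polar coordinates give

$$\int g_i^2=\frac1\pi\iint\frac{f_i(x)f_i(x')}{|x-x'|}\,dx'\,dx\le2\sqrt{f_{\max}\beta/\pi}\int f_i(x)\,dx.$$

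The inequality holds because the inner integral is largest when mass $\beta$ fills a disk about $x$ at density $f_{\max}$. Thus $\chi\le2(\rho^2f_{\max}\beta/\pi)^{1/4}$, and $\varepsilon\to0$ uniformly as $\beta\to0$. □

Now take the uniform image on $\Omega$. Let $\mathcal T$ be conditional expectation given the exact line, acting on $L^2(\Omega)$ with normalized area measure. Then

$$\mathcal A=\mathcal T^*\mathcal T=\frac1\pi\int_0^\pi E_\varphi\,d\varphi,$$

where $E_\varphi$ averages a function along the chords with normal angle $\varphi$. For a disk, $\mathcal A$ has eigenvalue $1/(j+1)$ on the polynomials of degree $j$ that are orthogonal to all lower degrees, for $j=0,1,\dots$ (see [6]).

**Proposition 4.1.2** *For every ideal problem with the uniform image on a disk, and every partition, each constant gap with $\gamma C\le4$ is stable.*

**Proof.** For $h\in H_0$, Jensen's inequality gives $\langle h,Ah\rangle\le\langle h,\mathcal Ah\rangle\le\frac12\|h\|^2$. We also have $w_C(L)\prec4I$, since $w_1=\gamma$ and $w_C(x)<\gamma C$ for $C\ge2$ and $0<x\le1$. Thus $0\prec G_C\prec2I$. □

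### 4.2 Arbitrary Schedules

The quantity $2r^2$ is the classical stability limit of explicit $r$-stage Runge-Kutta methods [5, Section IV.2]. We show that elliptical phantoms impose the same limit here.

**Proposition 4.2.1** *Let $\sigma$ have $r$ rounds and $K$ iterations, with $\gamma K>2r^2$. There are an ellipse and $\beta>0$ such that $\sigma$ is unstable for every $\beta$-fine ideal problem with the uniform image on that ellipse.*

**Proof.** Let $p(x)=\prod_j(1-\gamma C_jx)$. Markov's inequality on $[0,1]$ states that $\max|p'|\le2r^2\max|p|$. Since $|p'(0)|=\gamma K$, there is $\mu\in(0,1)$ with $|p(\mu)|>1$.

Let $\Omega$ be the centered ellipse with semiaxes $\mu$ and $1-\mu$. The average of a linear function along a chord is its value at the midpoint, so

$$E_\varphi x_1=\frac{\mu^2\cos\varphi\,(x_1\cos\varphi+x_2\sin\varphi)}{\mu^2\cos^2\varphi+(1-\mu)^2\sin^2\varphi}.$$

Averaging over $\varphi$ gives $\mathcal Ax_1=\mu x_1$.

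The linear map from $\Omega$ to a disk changes angles by a smooth bijection. After this change of variables, $\mathcal A$ is bounded above by a multiple of the corresponding operator for the disk. Hence $\mathcal A$ and $\mathcal T$ are compact.

Consider any sequence of $\beta$-fine problems with $\beta\to0$. Extended by zero to $L^2(\Omega)$, the operator $A$ equals $\Pi\mathcal T^*\Pi'\mathcal T\Pi$, where $\Pi$ and $\Pi'$ average over pixels and tubes. These projections tend strongly to the identity, so compactness gives $\|A-\mathcal A\|\to0$.

The region $\Omega_i$ of each processor has area tending to zero, uniformly in $i$. Compactness therefore also gives

$$\kappa\le\max_i\|\mathcal T\mathbf 1_{\Omega_i}\|^2\to0,$$

where $\mathbf 1_{\Omega_i}$ acts by multiplication. Consequently $\|G_C-\gamma CA\|\to0$ on $H_0$ for each fixed $C$.

Extend $\Phi_\sigma$ by the identity to all functions of mean zero in $L^2(\Omega)$. It then converges in norm to $p(\mathcal A)$. The spectrum of $p(\mathcal A)$ can accumulate only at 1, so its eigenvalue $p(\mu)$ is isolated. An isolated part of the spectrum persists under small perturbations in norm [7, Section IV.3]. Hence $\Phi_\sigma$ eventually has an eigenvalue of modulus greater than 1. □

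**Corollary 4.2.1** *For $\gamma=1$, let $r^*(K)$ be the least number of rounds in a schedule of at least $K$ iterations that is stable for every regular problem and partition. Then*

$$\sqrt{K/2}\le r^*(K)\le3K^{\log_63}.$$

**Proof.** Apply Proposition 4.2.1, and Proposition 3.1.2 with $m=\lceil\log_6K\rceil$. □

The next result shows that fine partitions alone cannot give a better bound on $\gamma K$.

**Proposition 4.2.2** *For every $r$ and $\tau<2r^2$, there are $\gamma\in(0,1]$, $\kappa_0>0$ and a schedule with $r$ rounds and $\gamma K>\tau$ that is stable for every regular problem and partition with $\kappa\le\kappa_0$.*

**Proof.** Let $T_r$ be the Chebyshev polynomial. For small $\epsilon>0$, write

$$p(x)=\frac{T_r(1+\epsilon-2x)}{T_r(1+\epsilon)}=\prod_{j=1}^r(1-c_jx).$$

All $c_j$ are positive. Their sum $-p'(0)$ tends to $2r^2$ as $\epsilon\to0$, so we may fix $\epsilon$ with $\sum_jc_j>\tau$. Since $|p|<1$ on $(0,1]$ and $p'(0)<0$, there is $c>0$ with $|p(x)|\le1-2cx$ on $[0,1]$.

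Take $C_j=\lceil c_j/\gamma\rceil$, so that $\gamma K>\tau$. Since $0\le\gamma C-w_C(x)\le(\gamma C)^2x$, we have on $H_0$

$$G_{C_j}=c_jA+A^{1/2}\Delta_jA^{1/2},\qquad\|\Delta_j\|\le\gamma+(c_j+1)^2\kappa.$$

Expanding the product gives $\Phi_\sigma=p(A)+A^{1/2}\Delta A^{1/2}$. Here $\|\Delta\|\le c$ once $\gamma$ and $\kappa$ are below a threshold that depends only on $p$. For any complex unit eigenvector $u$ of $\Phi_\sigma$,

$$|\langle u,\Phi_\sigma u\rangle|\le1-2c\langle u,Au\rangle+c\langle u,Au\rangle<1.\qquad\square$$

### 4.3 A Fixed Number of Processors

The preceding lower bounds let the number of processors grow. A power-law lower bound already holds with three.

**Proposition 4.3.1** *Let $\gamma=1$. With two processors, every schedule is stable for every regular problem. There are absolute constants $c,\alpha>0$ such that any schedule that is stable for every regular problem on three processors has $r\ge cK^\alpha$.*

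**Proof.** With two processors, $2L-A=(\Pi_1-\Pi_2)A(\Pi_1-\Pi_2)\succ0$. Hence $w_C(L)\preceq L^{-1}\prec2A^{-1}$, and $\|I-G_C\|<1$ for every $C$.

Now give each of three processors two pixels, labeled $+$ and $-$. There are two shared tubes, also labeled $+$ and $-$, and one private tube for each pixel. Let $0<\epsilon,\omega<1$. A pixel emits into its private tube with probability $\epsilon$. It emits into the shared tubes of the same and opposite sign with probabilities $(1-\epsilon)(1+\omega)/2$ and $(1-\epsilon)(1-\omega)/2$. Exact data from the uniform image give a regular problem.

The vector $h\in H_0$ of pixel signs satisfies

$$Ah=\bigl(\epsilon+(1-\epsilon)\omega^2\bigr)h,\qquad Lh=\bigl(\epsilon+(1-\epsilon)\omega^2/3\bigr)h.$$

It is therefore an eigenvector of every $G_C$. Put $e^{-u}=1-\omega^2/3$ and let $\epsilon\to0$. Stability implies

$$\sum_j\psi(C_ju)\le0\quad\text{for }0<u<u_0=\log\tfrac32,\qquad\text{where }\psi(t)=\log|3e^{-t}-2|.$$

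The function $\psi$ is $O(t)$ at zero, is locally integrable, is at most $\log2$, and tends to $\log2$ at infinity. Thus

$$\Psi(\alpha)=\int_0^\infty\psi(t)\,t^{-1-\alpha}dt$$

is finite for $0<\alpha<1$ and tends to $+\infty$ as $\alpha\to0$. Fix $\alpha$ with $\Psi(\alpha)>0$. Integrating the stability condition against $u^{-1-\alpha}$ over $(0,u_0)$ gives

$$0\ge\Psi(\alpha)\sum_jC_j^\alpha-\frac{r\log2}{\alpha u_0^\alpha}.$$

Since $\sum_jC_j^\alpha\ge K^\alpha$, the result follows. □

## 5 Conclusions and Future Work

### 5.1 Conclusions

For regular problems, the synchronous scheme of [11] can keep full steps while synchronizing at an arbitrarily small fraction of its iterations. The gaps must vary to achieve this, because a stable constant gap saves at most a factor of 4 in a finely partitioned ideal planar scanner. Among schedules that are stable for all regular problems and partitions, $K$ iterations need at least $\sqrt{K/2}$ synchronizations, and $3K^{\log_63}$ suffice.

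### 5.2 Future Work

The growth exponent of $r^*(K)$ remains undetermined between $1/2$ and $\log_63\approx0.613$. Our results concern convergence to the maximum likelihood image, and leave open the quality of images obtained by early stopping. They also do not cover the multiplier intervals of [11]. It would be useful to know whether those intervals account for the good behavior reported there at $C=8$.
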